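\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cell}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Optimal Size of Neural Lyapunov Functions for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU neural network can serve as a Lyapunov function for a switched linear system, and it then gives an upper bound on the joint spectral radius. Debauche, Edwards, Jungers and Abate proved that, in dimension $n$, a precision $1+\eps$ is reached with depth logarithmic in $n$ and width $\eps^{-\Theta(n^4)}$. Classical polytopic approximation lowers the exponent to $(n-1)/2$. \\
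We show that the true exponent is $(n-1)/4$. In fixed dimension, four hidden layers of width $\mathcal O(\eps^{-(n-1)/4})$ suffice, and the network represents exactly a norm. More generally, for all sufficiently large $W$ and $L$, norms represented with width $W$ and $L$ hidden layers reach $\eps=\mathcal O\big((W^2L^2\log W)^{-2/(n-1)}\big)$. We prove a lower bound, valid even for nonconvex Lyapunov functions, which matches this rate up to a constant whenever $L$ is at most polynomial in $W$.
\end{abstract}

\section{Introduction}

The stability of a switched linear system is governed by its \emph{joint spectral radius} (JSR) \cite{Jungers}. Upper bounds on the JSR are usually found by optimizing over a class of Lyapunov functions, and the worst-case precision of the classical choices is well documented. Ellipsoidal norms lose a factor of at most $\sqrt n$ in dimension $n$ \cite{BNT}, and sums of squares lose a factor that tends to one as the degree grows \cite{PJ}. On the other hand, polytopic or polynomial functions of bounded complexity cannot certify all stable systems \cite{AJ}.

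Debauche, Edwards, Jungers and Abate \cite{DEJA} gave a guarantee of this kind for ReLU networks. For fixed $n$ and precision $1+\eps$, their main theorem uses $\lceil\log_2(n+1)\rceil$ hidden layers and, up to logarithmic factors, a width
\begin{equation}\label{eq:old}
\eps^{-\frac n2\lfloor \frac n2\rfloor(2n^2+3n+1)} .
\end{equation}
Known results already improve on this. Two hidden layers represent every continuous piecewise linear function \cite{BHRSY,Zim}. A convex body is approximated by a polytope with $\mathcal O(\eps^{-(n-1)/2})$ facets \cite{Dudley}, and even with that many faces in total \cite{AAFM}, so that $\mathcal O(\eps^{-(n-1)/2})$ neurons suffice. Treating a norm as a Lipschitz function of $n-1$ variables \cite{SYZ} leads to the same exponent. Faster rates are known for functions with bounded second derivatives \cite{Nagler}. However, the norms adapted to a switched system obey no such bound, and these constructions do not preserve convexity.

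Our first contribution lowers the number of neurons to the square root of the number of facets (Theorem~\ref{thm:main}). Four hidden layers of width $\mathcal O(\eps^{-(n-1)/4})$ suffice. In dimensions $2$ and $8$, those of the benchmarks of \cite{DEJA}, the exponents $15$ and $2448$ of \eqref{eq:old} become $1/4$ and $7/4$. We also give a width-depth trade-off: once $W$ and $L$ exceed a constant, it suffices that $W^2L^2\log W$ be of order $\eps^{-(n-1)/2}$. In every case the output is exactly a polytopic norm, a property asked for in \cite[Problem~1]{DEJA}.

Our second contribution is a converse (Theorem~\ref{thm:lower}). It shows that the exponent $(n-1)/4$ cannot be improved at any depth, and that the trade-off is sharp unless the depth is superpolynomial in the width.

The proofs use several earlier ideas. We smooth a norm with the logarithmic Laplace transform, whose use in convexity is due to Klartag \cite{Klartag} and to Bubeck and Eldan \cite{BE}. We let the smoothing scale depend on the volume of a cap, and we count cells by both primal and dual volume. This is a smooth and local counterpart of the layered construction of Arya, Arya, da Fonseca and Mount \cite{AAFM}. Hierarchies of ellipsoids were used for membership queries in \cite{AFM}. On the network side, we use steep penalties as in \cite{SRV}, and table lookup, bit extraction and incremental encoding as in \cite{BHLM,Yar18,SYZ}. The use of the VC dimension for lower bounds follows \cite{Yar17}.

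\subsection{Notation}
Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm and its operator norm, $|\cdot|_1$ for the $\ell_1$ norm, $\one$ for the vector of ones, and $u_+:=\max\{u,0\}$ componentwise. Both $a\lesssim b$ and $a=\mathcal O(b)$ mean that $|a|\le Cb$, where $C$ depends only on $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Background}

\subsection{Switched systems and joint spectral radius}

A finite set $\Sigma\subset\R^{n\times n}$ defines the system $x_{k+1}=A_kx_k$ with $A_k\in\Sigma$. It is stable under arbitrary switching if and only if
\[
\rho(\Sigma):=\lim_{k\to\infty}\ \max_{A_1,\dots,A_k\in\Sigma}|A_k\cdots A_1|^{1/k}
\]
is less than one \cite{Jungers}. Call $V:\R^n\to\R$ a \emph{candidate} if it is continuous, positively homogeneous of degree one, and positive outside the origin. Every candidate gives the bound
\[
\rho(\Sigma)\le\rho(\Sigma,V):=\max_{A\in\Sigma}\ \max_{x\ne0}\frac{V(Ax)}{V(x)} .
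\]

\begin{thm}[\cite{RS}]\label{thm:RS}
The JSR $\rho(\Sigma)$ is the infimum of $\rho(\Sigma,\|\cdot\|)$ over all norms $\|\cdot\|$ on $\R^n$.
\end{thm}

\subsection{Expressivity of ReLU Neural Networks}

A ReLU network with $L$ hidden layers is a composition of $L+1$ affine maps, with $u\mapsto u_+$ applied between consecutive ones. Its \emph{width} is the largest dimension of a hidden layer. No bound is placed on the weights. Since $v=v_+-(-v)_+$, two neurons carry a value through a layer. A \emph{bias-free} network has linear maps only, and represents a positively homogeneous, continuous piecewise linear (CPWL) function.

\begin{thm}[Theorem~1 in \cite{BHRSY}; see also \cite{Zim}]\label{thm:two}
Every CPWL function on $\R^d$ with finitely many pieces is represented by a ReLU network with two hidden layers.
\end{thm}
\noindent If the function $G$ is positively homogeneous, the biases can be dropped, as one sees by letting $s\to\infty$ in $G(u)=G(su)/s$.

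\begin{thm}[\cite{BHLM}]\label{thm:VC}
Consider a ReLU architecture with $P$ parameters, $U\ge2$ neurons and $L$ layers. The signs of the functions it represents form a class of VC dimension at most $CP\min\{U,L\log U\}$, where $C$ is an absolute constant.
\end{thm}

\subsection{Log-concave densities}

\begin{thm}[\cite{KS}]\label{thm:env}
There are $C,c>0$, depending only on $n$, such that every upper semicontinuous log-concave probability density $\varrho$ on $\R^n$ with zero mean and identity covariance satisfies $\varrho(\xi)\le Ce^{-c|\xi|}$ for all $\xi$.
\end{thm}

\section{Problem Statement}

\begin{defn}[Neural approximations of the JSR]
Let $\rho_{W,L}(\Sigma)$ be the infimum of $\rho(\Sigma,V)$ over the candidates $V$ represented by a bias-free ReLU network of width at most $W$ with at most $L$ hidden layers. Let $\rho^{\rm norm}_{W,L}(\Sigma)$ be the same infimum restricted to norms.
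\end{defn}
\noindent Clearly $\rho(\Sigma)\le\rho_{W,L}(\Sigma)\le\rho^{\rm norm}_{W,L}(\Sigma)$. As in \cite{DEJA}, we seek guarantees that do not depend on the number of matrices.

\begin{Problem}
Given $n$ and $\tau>1$, for which $W$ and $L$ does $\rho_{W,L}(\Sigma)\le\tau\rho(\Sigma)$ hold for every finite $\Sigma\subset\R^{n\times n}$? Does the answer change if the network must represent a norm?
\end{Problem}

\section{Theoretical Results}

\subsection{Smoothing a Norm}

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and dual unit ball $Q$, so that $\|x\|=\max_{p\in Q}p\cdot x$. A linear change of coordinates only affects the first layer of a network. By John's theorem we may therefore assume that $|x|/\sqrt n\le\|x\|\le|x|$. Define the caps
\[
Q(x,t):=\{p\in Q:\ p\cdot x\ge\|x\|-t\}.
\]
Contracting towards a maximizer of $p\cdot x$ shows that
\begin{equation}\label{eq:cap}
\text{for $t'\le t$, the cap $Q(x,t')$ contains a translate of $(t'/t)\,Q(x,t)$.}
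\end{equation}
Let $\Phi(y):=\log\int_Qe^{p\cdot y}\,dp$. The probability density $e^{p\cdot y-\Phi(y)}$ on $Q$ has mean $m(y)=\nabla\Phi(y)$, covariance $H(y)=\nabla^2\Phi(y)\succ0$ and entropy $S(y)=\Phi(y)-m(y)\cdot y$. Note that $\nabla S(y)=-H(y)y$. Put $[v]_y:=(v^\top H(y)v)^{1/2}$. The following estimates are standard, and we include a proof for completeness.

\begin{lem}\label{lem:gibbs}
For all $y,u,v\in\R^n$:
\begin{enumerate}[label=(\alph*),nosep]
\item $[y]_y\lesssim1$ and $0\le\|y\|-m(y)\cdot y\lesssim1$;
\item $e^{S(y)}\asymp\sqrt{\det H(y)}\asymp\vol Q(y,1)$ and $[v]_y\asymp\max_{p,p'\in Q(y,1)}(p-p')\cdot v$;
\item $|D^3\Phi(y)(u,u,v)|\lesssim[u]_y^2\,[v]_y$.
\end{enumerate}
\end{lem}
\begin{proof}
Theorem~\ref{thm:env} applies to the density $\varrho$ of $\xi=H^{-1/2}(p-m)$. The third moments of $\xi$ are thus bounded, which gives (c) because $D^3\Phi$ is the third central moment of $p$. Since $\varrho\log^2\varrho\lesssim\sqrt\varrho$, the random variable
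\[
\log\varrho(\xi)=p\cdot y-\Phi(y)+\tfrac12\log\det H
\]
has bounded mean and variance. Its maximum lies between its mean and $\log C$, so it is bounded too. The mean is $\frac12\log\det H-S$, the variance is $[y]_y^2$, and the maximum exceeds the mean by $\|y\|-m\cdot y$. This proves (a), the first relation in (b), and $\max\varrho\asymp1$.

In the coordinates $\xi$, the cap $Q(y,1)$ is the convex set $Z=\{\varrho\ge e^{-1}\max\varrho\}$. By Theorem~\ref{thm:env} it lies in a ball of radius $\mathcal O(1)$. By \eqref{eq:cap}, we have $1=\int\varrho\le\max\varrho\cdot\vol Z\cdot\sum_{j\ge1}j^ne^{1-j}$, so $\vol Z\gtrsim1$. Hence the volume and all the widths of $Z$ are $\asymp1$, which completes (b).
\end{proof}

Fix $0<\kappa\le1/(2n)$, depending only on $n$, such that $\kappa[y]_y^2\le1/3$ for all $y$. Set
\[
\nu:=\frac{n+1}2,\qquad\omega(\sigma):=\frac1{\cosh(\kappa\sigma)},\qquad\chi(\sigma):=\int_0^\sigma\omega .
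\]
Then $|(\log\omega)'|\le\kappa$, $e^{-\kappa|\sigma|}\le\omega(\sigma)\le1$, and $\chi$ is bounded. For $\delta\in(0,1]$ and $x\in\R^n$, define $t=t_\delta(x)>0$ and $\sigma=\sigma_\delta(x)$ by
\begin{equation}\label{eq:temp}
t=\delta\,\omega(\sigma),\qquad\sigma=S(x/t)-\nu\log\delta .
\end{equation}
To see that this is legitimate, write $y=x/t$, $q=[y]_y^2$ and $\lambda=(\log\omega)'(\sigma)$. The function $\log t-\log\delta-\log\omega(S(x/t)-\nu\log\delta)$ has derivative $1-\lambda q\ge2/3$ in $\log t$, and derivative $-1+\lambda\nu<0$ in $\log\delta$. So \eqref{eq:temp} has a unique solution, which is smooth, and $t_\delta(x)$ increases with $\delta$. We define a smoothed norm, local Euclidean norms and their balls by
\[
F_\delta(x):=m(y)\cdot x+\delta\chi(\sigma),\qquad|v|_{x,\delta}:=\frac{[v]_y}t,\qquad E_\delta(x,r):=\{z:|z-x|_{x,\delta}\le r\}.
\]

\begin{lem}\label{lem:smooth}
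There is $r_*>0$, depending only on $n$, such that the following holds for $0<\eta\le\delta\le1$.
\begin{enumerate}[label=(\alph*),nosep]
\item $F_\delta$ is smooth and even, and $|F_\delta(x)-\|x\||\lesssim\delta$. With $t=t_\delta(x)$, we have $\nabla F_\delta(x)\in Q(x,\mathcal O(t))$ and
\[
\tfrac12\,t\,|v|_{x,\delta}^2\ \le\ v^\top\nabla^2F_\delta(x)\,v\ \le\ \tfrac32\,t\,|v|_{x,\delta}^2 .
\]
\item If $z\in E_\delta(x,r_*)$, then $t_\delta(z)\asymp t_\delta(x)$ and $|\cdot|_{z,\delta}\asymp|\cdot|_{x,\delta}$.
\item If $\frac14\le\|x\|\le4$, then $t_\delta(x)\gtrsim\delta^2$, $\ |x|_{x,\delta}\asymp1$, and $|v|\lesssim|v|_{x,\delta}\lesssim|v|_{x,\eta}\lesssim|v|/t_\eta(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let a dot denote the derivative with respect to $x$ in the direction $v$. We have $\dot y=v/t-y\,\dot t/t$, $\ \dot\sigma=-y^\top H\dot y$ and $\dot t/t=\lambda\dot\sigma$. Hence
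\begin{equation}\label{eq:tdot}
\frac{\dot t}t=-\frac\lambda{1-\lambda q}\,\frac{y^\top Hv}t .
\end{equation}

(a) Since $x=ty$ and $\delta\chi'(\sigma)=t$, we get $\dot F_\delta=m\cdot v+t\,y^\top H\dot y+t\dot\sigma=m\cdot v$. Thus $\nabla F_\delta(x)=m(y)$, and
\[
v^\top\nabla^2F_\delta(x)\,v=v^\top H\dot y=\frac1t\Big([v]_y^2+\frac{\lambda\,(y^\top Hv)^2}{1-\lambda q}\Big).
\]
By the Cauchy--Schwarz inequality and $|\lambda|q\le1/3$, the last fraction is at most $[v]_y^2/2$ in absolute value. The other claims follow from $Q=-Q$, Lemma~\ref{lem:gibbs}(a), $t\le\delta$ and the boundedness of $\chi$.

(b) By \eqref{eq:tdot}, both $|\dot t/t|$ and $[\dot y]_y$ are $\mathcal O(|v|_{x,\delta})$. By Lemma~\ref{lem:gibbs}(c), so is the derivative of $\log|u|_{x,\delta}$, for any fixed $u\ne0$. Take $v=z-x$ and $\phi(s)=|v|_{x+sv,\delta}$. Then $|\phi'|\lesssim\phi^2$, so $\phi\le2\phi(0)$ on $[0,1]$ if $\phi(0)\le r_*$ and $r_*$ is small. Integrating the derivatives of $\log t$ and $\log|u|_{\cdot,\delta}$ along the segment proves (b).

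(c) By Lemma~\ref{lem:gibbs}(b), $|v|_{x,\delta}$ is comparable to $t^{-1}\max_{p,p'\in Q(x,t)}(p-p')\cdot v$ at $t=t_\delta(x)$. By \eqref{eq:cap} this expression is nonincreasing in $t$, and $Q(x,8)=Q$. This gives the chain of inequalities. Together with Lemma~\ref{lem:gibbs}(a) it also gives $|x|_{x,\delta}\asymp1$. In the same way $t^n\lesssim e^{S(x/t)}\lesssim1$. Since $t\le\delta$ and $\nu\le n$, it follows that $|\sigma|\le n\log(1/t)+\mathcal O(1)$. Therefore $t\ge\delta e^{-\kappa|\sigma|}\gtrsim\delta\sqrt t$.
\end{proof}

Using (c), we decrease $r_*$ so that $E_\delta(x,r_*)\subset\{\frac14\le\|z\|\le4\}$ whenever $\frac12\le\|x\|\le2$. The next lemma shows that the exponent $(n-1)/2$ of polytopic approximation holds inside every ellipsoid, at every scale.

\begin{lem}\label{lem:count}
Let $0<\eta\le\delta\le1$, $\ \frac12\le\|x_0\|\le2$ and $0<r\le r_*$. Any family of pairwise disjoint ellipsoids $E_\eta(x_i,r)$ contained in $E_\delta(x_0,r_*)$ has $\mathcal O\big(r^{-n}(\delta/\eta)^{(n-1)/2}\big)$ members.
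\end{lem}
\begin{proof}
Put $t_0=t_\delta(x_0)$, $\sigma_0=\sigma_\delta(x_0)$, $\sigma_i=\sigma_\eta(x_i)$ and $N=r^{-n}(\delta/\eta)^{(n-1)/2}$. For $j\in\mathbb Z$, let $I_j$ be the set of $i$ with $j\le\sigma_i-\sigma_0<j+1$. For such $i$ we have $e^{-\kappa|j|}\lesssim\omega(\sigma_i)/\omega(\sigma_0)\lesssim e^{\kappa|j|}$. It suffices to show that $\#I_j\lesssim Ne^{-|j|/2}$.

Let $j\le0$. By Lemma~\ref{lem:gibbs}(b) and \eqref{eq:temp},
\[
\vol E_\eta(x_i,r)\asymp r^n\eta^{(n-1)/2}\omega(\sigma_i)^ne^{-\sigma_i},\qquad\vol E_\delta(x_0,r_*)\asymp\delta^{(n-1)/2}\omega(\sigma_0)^ne^{-\sigma_0}.
\]
Comparing volumes gives $\#I_j\lesssim Ne^{j+\kappa n|j|}\le Ne^{-|j|/2}$.

Let $j>0$. By Lemma~\ref{lem:smooth}(a,b), $\nabla F_\eta$ is injective, and integrating its Jacobian gives
\begin{equation}\label{eq:dualvol}
\vol\nabla F_\eta\big(E_\eta(x_i,r)\big)\asymp r^n\eta^\nu e^{\sigma_i}.
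\end{equation}
Let $Z$ be the disjoint union of these images over $i\in I_j$. Take $p=\nabla F_\eta(z)\in Z$, and put $p_0=\nabla F_\delta(x_0)$ and $p_1=\nabla F_\delta(z)$. Since $t_\eta(z)\le t_\delta(z)\asymp t_0$, both $p$ and $p_1$ lie in $Q(z,\mathcal O(t_\delta(z)))$. Write
\[
\|x_0\|-p\cdot x_0=(\|x_0\|-p_0\cdot x_0)+(p_0-p)\cdot z+(p_0-p_1)\cdot(x_0-z)+(p_1-p)\cdot(x_0-z).
\]
Each term is at most $\mathcal O(t_0)$. For the first, use Lemma~\ref{lem:smooth}(a). The second is at most $\|z\|-p\cdot z$. For the third, use the Hessian bound on $E_\delta(x_0,r_*)$. The fourth is $\mathcal O(t_\delta(z)|x_0-z|_{z,\delta})$, by \eqref{eq:cap} and Lemma~\ref{lem:gibbs}(b). Hence $Z\subset Q(x_0,\mathcal O(t_0))$. Moreover
\[
1-\|p\|_*\lesssim t_\eta(z)\lesssim\theta:=t_0\min\{1,(\eta/\delta)e^{\kappa j}\}.
\]
Let $U$ be the radial projection of $Z\setminus\{0\}$ onto $\partial Q$, and let $U_h:=\{su:u\in U,\ (1-h)_+\le s\le1\}$. We have shown that $Z\subset U_{\mathcal O(\theta)}$ and $U_{t_0}\subset Q(x_0,\mathcal O(t_0))$. The volume of $U_h$ is proportional to $1-(1-h)_+^n$. Using \eqref{eq:cap} and Lemma~\ref{lem:gibbs}(b), we get
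\[
\vol Z\lesssim\frac\theta{t_0}\vol Q(x_0,t_0)\lesssim\frac\eta\delta\,e^{\kappa j}\,\delta^\nu e^{\sigma_0}.
\]
Dividing by \eqref{eq:dualvol} gives $\#I_j\lesssim Ne^{-j+\kappa j}\le Ne^{-j/2}$.
\end{proof}

\subsection{CPWL Approximation Guarantees}

We now approximate the norm by a maximum of linear forms, each of which is active only in a small cone. The cones form a balanced hierarchy, and all the data tolerate rounding.

\begin{thm}\label{thm:cells}
Let $1\le k\le4$ and $1=\delta_0\ge\delta_1\ge\dots\ge\delta_k=\eps>0$, with $\eps$ small in terms of $n$. There exist
\begin{itemize}[nosep]
\item constants $\zeta\in(0,\frac12]$ and $\alpha_0,\dots,\alpha_k>0$, depending only on $n$ and $k$;
\item a forest with levels $X_0,\dots,X_k$, whose roots are the nodes of $X_0$;
\item a matrix $R_x\in\R^{n\times n}$ for each node $x$, with $|R_x|\lesssim1$ and $|R_x^{-1}|\lesssim\eps^{-2}$;
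\item a row vector $\ell_x$ for each $x\in X_k$, with $|\ell_x|\lesssim1$,
\end{itemize}
with the following properties. Call matrices $T_x$ and row vectors $f_x$ \emph{admissible} if $|T_xR_x^{-1}-I|\le\zeta$ and $|(f_x-\ell_x)R_x^{-1}|\le\zeta$. Define the \emph{cell} of $x\in X_l$ by
\[
\cell_x:=\{z\ne0:\ (T_xz)_i\le(1+\alpha_l)(T_xz)_j\text{ for all }i,j\}.
\]
Then, for every admissible choice:
\begin{enumerate}[label=(\roman*),nosep]
\item $\#X_0\lesssim1$, and a node of level $l<k$ has $\mathcal O\big((\delta_l/\delta_{l+1})^{(n-1)/2}\big)$ children.
\item Each cell meets $\mathcal O(1)$ cells of its own level, and its interior contains the cells of its children.
\item The convex function $V(z):=\max_{x\in X_k}f_xz$ satisfies $|V(z)-\|z\||\lesssim\eps\|z\|$. If $z\ne0$ and $f_xz=V(z)$, then $z\in\cell_x$.
\item For each $a\in X_{k-1}$ there is a sequence of $\mathcal O\big((\delta_{k-1}/\eps)^{(n-1)/2}\big)$ nodes of $X_k$ that includes all children of $a$, and in which adjacent terms $x,x'$, taken in either order, satisfy
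\[
|R_{x'}R_x^{-1}|+|(\ell_{x'}-\ell_x)R_x^{-1}|\lesssim1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $F=F_\eps$ and $\Gamma=\{F=1\}$. By Lemma~\ref{lem:smooth}(a), $\Gamma$ is the unit sphere of a norm $g$, and both $\|x\|$ and $\nabla F(x)\cdot x$ equal $1+\mathcal O(\eps)$ on $\Gamma$.

We use a large constant $K\ge3$, and then radii $r_0>\dots>r_k>0$ such that $Kr_0$ and all the ratios $Kr_{l+1}/r_l$ are small. Except in counts of nodes, the implied constants below do not depend on $K$ or on the radii. These parameters can therefore be fixed, in this order, in terms of $n$. We set $\zeta=r_k^2$.

\emph{The forest.} Let $X_l$ be a maximal subset of $\Gamma$ for which the ellipsoids $E_{\delta_l}(x,c_0r_l)$ are pairwise disjoint. Nodes of different levels are regarded as distinct. If $c_0>0$ is a small constant, maximality and Lemma~\ref{lem:smooth}(b) show that the ellipsoids $E_x:=E_{\delta_l}(x,r_l)$, $x\in X_l$, cover $\Gamma$. As the parent of $x\in X_{l+1}$, choose any $a\in X_l$ with $x\in E_a$.

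For $x\in X_l$, abbreviate $t_x=t_{\delta_l}(x)$ and $|\cdot|_x=|\cdot|_{x,\delta_l}$. Let $R_x$ be a linear similarity from $(\R^n,|\cdot|_x)$ to $(\R^n,|\cdot|)$ with $R_xx=t_x\one$. Since $|x|_x\asymp1$, we have $|R_xv|\asymp t_x|v|_x$, and Lemma~\ref{lem:smooth}(c) gives the bounds on $R_x$ and $R_x^{-1}$. For $x\in X_k$, put $\ell_x=\nabla F(x)^\top/(\nabla F(x)\cdot x)$.

\emph{The cells.} Take $\alpha_l=CKr_l\le1$ with $C$ large. We claim that for $x\in X_l$,
\begin{equation}\label{eq:cell}
E_{\delta_l}(x,Kr_l)\subset\cell_x,\qquad\Gamma\cap\cell_x\subset E_{\delta_l}\big(x,\mathcal O(Kr_l)\big).
\end{equation}
For any $z$, admissibility shows that $u=T_xz/t_x$ satisfies $|u-\one|\lesssim|z-x|_x+\zeta$ and $|z-x|_x\lesssim|u-\one|+\zeta$. The first inclusion follows, because $|u-\one|\le\alpha_l/3$ implies $z\in\cell_x$. Conversely, let $z\in\Gamma\cap\cell_x$. The coordinates of $u$ are positive, and we choose $\mu>0$ so that the smallest coordinate of $\mu u$ is $1$. Then $|\mu z-x|_x\lesssim Kr_l$. Since $g\lesssim|\cdot|_x$, we get $|\mu-1|=|g(\mu z)-g(x)|\lesssim Kr_l$. As $|x|_x\lesssim1$, the second inclusion follows.

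\emph{Proof of (i) and (ii).} Let $x,a\in\Gamma$ and $s,s'\le r_*$. Comparing the local norms at a common point, by Lemma~\ref{lem:smooth}(b,c), shows that
\begin{equation}\label{eq:nest}
E_{\delta_{l+1}}(x,s)\cap E_{\delta_l}(a,s')\ne\emptyset\quad\Longrightarrow\quad E_{\delta_{l+1}}(x,s)\subset E_{\delta_l}\big(a,s'+\mathcal O(s)\big).
\end{equation}
If $x$ is a child of $a\in X_l$, it follows that $E_x$ and $\Gamma\cap\cell_x$ lie in $E_{\delta_l}(a,2r_l)$, which lies in the interior of $\cell_a$. This proves the nesting, and Lemma~\ref{lem:count} bounds the number of children. Also $\#X_0\lesssim1$, because $|\cdot|_{x,1}\asymp|\cdot|$ on $\Gamma$.

If two cells $\cell_x,\cell_{x'}$ of level $l$ meet, they meet on $\Gamma$. By \eqref{eq:cell} and Lemma~\ref{lem:smooth}(b), we then have $|\cdot|_{x'}\asymp|\cdot|_x$ and $|x'-x|_x\lesssim Kr_l$. The ellipsoids $E_{\delta_l}(x',c_0r_l)$ are disjoint, so comparing volumes leaves $\mathcal O(K^n)$ choices for $x'$.

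\emph{Proof of (iii).} By homogeneity we may take $z\in\Gamma$. Put $r=r_k$ and $t_z=t_\eps(z)$. For $x\in X_k$, let $v=z-x$, $s=|v|_x$ and $s'=|v|_{z,\eps}$. Since $F(z)=F(x)$, Taylor's formula gives
\[
1-\ell_xz\ \asymp\ -\nabla F(x)\cdot v=\int_0^1(1-h)\,v^\top\nabla^2F(x+hv)\,v\,dh .
\]
By Lemma~\ref{lem:smooth}(a,b),
\begin{equation}\label{eq:near}
0\le1-\ell_xz\lesssim t_xs^2\qquad\text{if }s\le r_* .
\end{equation}
The range $h\le\min\{1,r_*/s\}$ contributes $\gtrsim t_x\min\{s,s^2\}$ to the integral. The range $1-h\le\min\{1,r_*/s'\}$ contributes $\gtrsim t_z\min\{1,s'\}^2$. Moreover $\min\{1,s'\}\gtrsim\min\{1,s\}$, by Lemma~\ref{lem:smooth}(b). Hence
\begin{equation}\label{eq:far}
1-\ell_xz\gtrsim K^2r^2\big(t_x(1+s)+t_z\big)\qquad\text{if }s\ge Kr .
\end{equation}
On the other hand, $|(f_x-\ell_x)z|\le\zeta|R_xz|\lesssim r^2t_x(1+s)$ for every $x\in X_k$. Choose $x'\in X_k$ with $z\in E_{x'}$. By \eqref{eq:near}, $|1-f_{x'}z|\lesssim r^2t_z$. For $K$ large, \eqref{eq:far} now gives $f_xz<f_{x'}z$ whenever $s\ge Kr$. So every maximizer $x$ has $s<Kr$. For such $x$, \eqref{eq:cell} gives $z\in\cell_x$, and \eqref{eq:near} gives $V(z)=f_xz=1+\mathcal O(\eps)$.

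\emph{Proof of (iv).} Consider the cell $\cell_a$ for $T_a=R_a$. It is convex, so its radial projection $\Gamma\cap\cell_a$ is connected. Let $Y$ be the set of $x\in X_k$ such that $E_x$ meets $\Gamma\cap\cell_a$. It contains the children of $a$. By \eqref{eq:cell}, \eqref{eq:nest} and Lemma~\ref{lem:count}, $\#Y\lesssim(\delta_{k-1}/\eps)^{(n-1)/2}$. The closed sets $E_x$, $x\in Y$, cover a connected set and all meet it, so their intersection graph is connected. Our sequence is a walk around a spanning tree of this graph, which has fewer than $2\#Y$ terms.

For adjacent $x,x'$ we have $x'\in E_\eps(x,r_*)$, so $|R_{x'}v|\asymp|R_xv|$. The Hessian bound gives $|(\nabla F(x')-\nabla F(x))\cdot v|\lesssim t_x|v|_x$. Taking $v=x'$ and using \eqref{eq:near}, we get
\[
\nabla F(x')\cdot x'-\nabla F(x)\cdot x=(\nabla F(x')-\nabla F(x))\cdot x'+\nabla F(x)\cdot(x'-x)=\mathcal O(t_x).
\]
Since $|\nabla F(x)\cdot v|\le|v|\lesssim|v|_x$, we conclude that $|(\ell_{x'}-\ell_x)v|\lesssim t_x|v|_x\asymp|R_xv|$.
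\end{proof}

\subsection{Bounds on the Structure of the Network}

Property (iv) will let us describe each linear form by a bounded number of bits. The next lemma says how many such bits a network can store and use.

An \emph{instruction} is a pair $(M,\gamma)$, where $M\in\R^{d\times d}$ and $\gamma:\R^d\to\R^{d'}$ is represented by a network with $\mathcal O(1)$ neurons. Here $d,d'=\mathcal O(1)$. A \emph{program} $P$ is a finite sequence of instructions $(M_j,\gamma_j)$. Its output on the initial state $s\in\R^d$ is
\[
P(s):=\sum_j\gamma_j(M_j\cdots M_1s).
\]

\begin{lem}\label{lem:prog}
Let $w\ge2$, $L\ge1$ and $J\lesssim w^3L$ be integers. For $1\le a\le J$ and $1\le i\le w$, let $P_{a,i}$ be programs of length $\mathcal O(L\log w)$ over a common set of $\mathcal O(1)$ instructions. Given a bounded set of initial states, there is a network with biases, of width $\mathcal O(w^2)$ and with $\mathcal O(L)$ hidden layers, that maps $(a,s)$ to $\sum_iP_{a,i}(s)$ for every integer $1\le a\le J$ and every $s$ in that set.
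\end{lem}
\begin{proof}
Two operations cost one layer and $\mathcal O(1)$ neurons. For integers $u$ and $j$, the indicator of $u\ge j$ is $(u-j+1)_+-(u-j)_+$, which also gives the indicators of intervals. For $b\in\{0,1\}$ and $|v|\le\Lambda$, the product $bv$ is $(v-\Lambda(1-b))_+-(-v-\Lambda(1-b))_+$. All values below range over bounded sets, so a suitable $\Lambda$ exists.

Add the idle instruction $(I,0)$, and let $N_0\ge2$ bound the number of instructions. Cut the programs into blocks of length $h=\lceil\log w/(2\log N_0)\rceil$, padding them to a common number $\mathcal O(L)$ of blocks. There are at most $B=N_0^h\lesssim\sqrt w$ different blocks. Each program is thus coded by an integer with $\mathcal O(L)$ digits in base $B$.

We first load the codes of $P_{a,1},\dots,P_{a,w}$ into $w$ registers. Split the addresses into $\mathcal O(L)$ intervals of length $w^3$, and treat these one after the other. In the interval starting at $a_0$, write $a=a_0+wq+r$ with $0\le q<w^2$ and $0\le r<w$. Compute the $w^2$ indicators of the values of $q$, which all vanish if $a$ is outside the interval. An affine map of $a$ and these indicators yields $r$ and the $w^2$ codes of the programs $P_{a_0+wq+r',i}$, for $0\le r'<w$ and $1\le i\le w$. Unused addresses get the code $0$. Multiply each code by the indicator of $r=r'$, and add it to register $i$. Each interval takes $\mathcal O(1)$ layers of width $\mathcal O(w^2)$.

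We then run the $w$ programs in parallel, one block at a time. The leading digit of a register is found with $B$ threshold indicators, and is then removed. For each of the $B$ blocks, compute the state after the block and its contribution to the output. The intermediate states are linear in the current one, so this takes $\mathcal O(1)$ layers of width $\mathcal O(Bh)=\mathcal O(w)$ per register. Multiplying by the indicators of the digit and summing keeps the result of the correct block.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
For every $n\ge2$ there is a constant $C_n$ such that, for every finite $\Sigma\subset\R^{n\times n}$ and every $\eps\in(0,1]$,
\[
\frac1{1+\eps}\,\rho^{\rm norm}_{W,L}(\Sigma)\ \le\ \rho(\Sigma)\ \le\ \rho^{\rm norm}_{W,L}(\Sigma)
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $L=2$ and $W\ge C_n\,\eps^{-(n-1)/2}$;
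\item $L=4$ and $W\ge C_n\,\eps^{-(n-1)/4}$;
\item $W,L\ge C_n$ and $W^2L^2\log W\ge C_n\,\eps^{-(n-1)/2}$.
\end{enumerate}
\end{thm}
\noindent The new rate is in (b) and (c). Case (a) is a by-product, to be expected from \cite{AAFM,BHRSY}. We record it because it never uses more layers than \cite{DEJA}.

\begin{proof}
It suffices to represent, for an arbitrary norm, a function $V$ from Theorem~\ref{thm:cells}(iii) by a bias-free network of the stated order of size. Indeed, $\widetilde V(z)=(V(z)+V(-z))/2$ is then a norm, it needs twice the width, and $\rho(\Sigma,\widetilde V)\le(1+\mathcal O(\eps))\,\rho(\Sigma,\|\cdot\|)$. One concludes by dividing $\eps$ by a constant and applying Theorem~\ref{thm:RS}.

The following objects serve in all three cases. By (ii), the nodes of each level can be coloured with $\mathcal O(1)$ colours so that cells of the same colour are disjoint. For $x\in X_l$, define
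\[
\pi_l(u):=\sum_{i,j}\big(u_i-(1+\alpha_l)u_j\big)_+,\qquad\pi_x(z):=\pi_l(T_xz).
\]
The penalty $\pi_x$ vanishes exactly on $\cell_x\cup\{0\}$. On the compact set $\Omega=\{|z|_1=1\}$, the sum $\pi_x+\pi_{x'}$ is bounded away from zero if the two cells are disjoint. By (ii), $\pi_x$ is also bounded away from zero on the part of $\Omega$ outside the cell of the parent of $x$. For $x\in X_k$, let
\[
\beta_x(z):=\big(f_xz-\Lambda\pi_x(z)\big)_+ .
\]
By (iii), $V=\max_x\beta_x$. We take $\Lambda$ large, depending on all the data, which does not affect the number of neurons. Then $\beta_x\beta_{x'}=0$ whenever $\cell_x\cap\cell_{x'}=\emptyset$, and $\beta_x$ vanishes outside the cell of the parent of $x$.

\medskip
\emph{Case (a).} Take $k=2$, $\delta_1=\sqrt\eps$, $T_x=R_x$ and $f_x=\ell_x$. Put $N=\eps^{-(n-1)/4}$. By (i), $X_1$ has $\mathcal O(N)$ nodes, each with $\mathcal O(N)$ children. Order $X_2$ arbitrarily. With the convention $\max\emptyset=0$, telescoping gives
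\[
V=\sum_{x\in X_2}\psi_x,\qquad\psi_x:=\Big(\beta_x-\max_{x'<x}\beta_{x'}\Big)_+\le\beta_x .
\]
The maximum may be restricted to the $\mathcal O(1)$ nodes $x'<x$ whose cells meet $\cell_x$. Hence $\psi_x(z)=G(B_xz)$ for a single homogeneous CPWL function $G$, which depends only on $n$. The matrix $B_x$ stacks $f_{x'}$ and $\Lambda T_{x'}$ for $x'=x$ and for these nodes, padded with zeros. By Theorem~\ref{thm:two}, $G$ needs two hidden layers and $\mathcal O(1)$ neurons. Summing over the $\mathcal O(N^2)$ nodes proves (a).

\medskip
\emph{Case (b).} We keep this decomposition, and let the nodes of $X_1$ of one colour share their copies of $G$. For $a\in X_1$, let
\[
z_a:=\big(z-\Lambda\pi_a(z)\one\big)_+-\big(-z-\Lambda\pi_a(z)\one\big)_+ .
\]
This moves each coordinate of $z$ towards zero, and $z_a=z$ on $\cell_a$. For $\Lambda$ large, at most one $z_a$ in each colour class is nonzero at any given $z$. For a colour class $c\subset X_1$, put $e_c:=|z|_1-\sum_{a\in c}|z_a|_1$. Here $|z_a|_1$ is the sum of the $2n$ neurons that define $z_a$. So two hidden layers of width $\mathcal O(N)$ compute all the $z_a$ and $e_c$.

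Let $B_{a,j}$ and $\psi_{a,j}$ belong to the $j$-th child of $a$, and be zero if there is no such child. Let $\Lambda'$ be a common Lipschitz constant of the $\psi_x$ for $|\cdot|_1$. We claim that
\begin{equation}\label{eq:share}
\Big(G\Big(\sum_{a\in c}B_{a,j}z_a\Big)-\Lambda'e_c\Big)_+=\sum_{a\in c}\psi_{a,j}(z).
\end{equation}
Fix $z\ne0$, and choose $a\in c$ such that $z_{a'}=0$ for all other $a'\in c$. Then $z$ lies in none of these other cells, so the right-hand side is $\psi_{a,j}(z)$. Also $e_c=|z-z_a|_1$, so the left-hand side is $(\psi_{a,j}(z_a)-\Lambda'|z-z_a|_1)_+$. If $z\in\cell_a$, then $z_a=z$ and the two sides agree. Otherwise $\psi_{a,j}(z)=0$, and the left-hand side vanishes by the choice of $\Lambda'$.

By Theorem~\ref{thm:two}, the fixed function $(u,e)\mapsto(G(u)-e)_+$ needs two hidden layers and $\mathcal O(1)$ neurons. There are $\mathcal O(N)$ pairs $(c,j)$, and summing \eqref{eq:share} over them gives $V$. This proves (b).

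\medskip
\emph{Case (c).} Let $L\ge1$, and let $w$ be an integer that is large in terms of $n$. We build a network of width $\mathcal O(w^2)$ with $\mathcal O(L)$ hidden layers for $\eps=(w^4L^2\log w)^{-2/(n-1)}$. Rescaling $w$ and $L$ by constants then gives (c). Take $k=4$ and $\delta_l=(wL^{1/3})^{-2l/(n-1)}$ for $l\le3$. By (i), a node of level $l\le2$ has $\mathcal O(wL^{1/3})$ children. The nodes of each level $l\le3$ can thus be identified with integer addresses between $1$ and $J\lesssim w^3L$. The sequences in (iv) have length $\mathcal O(wL\log w)$. For now, let $z\in\Omega$ and allow biases.

Our programs act on states $(z,1,u,v)$ with $u\in\R^n$ and $v\in\R$, starting from $u=0$, $v=0$. We include the instructions that multiply one coordinate of $(u,v)$ by $0$, $\frac12$ or $2$, or that add $\pm z_i$ or $1$ to it. Rounding $R_x$ and $\ell_x$ to $\mathcal O(\log(1/\eps))$ binary digits gives admissible $T_x$ and $f_x$. By Horner's rule, we can therefore \emph{load} a node $x$ with
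\[
\mathcal O(\log(1/\eps))=\mathcal O(L^{2/3}\log w)
\]
instructions. This means setting $u=T_xz$, and setting $v$ to $f_xz$ on level $4$ and to the address of $x$ on the other levels. On levels $l\le3$ we use these rounded matrices.

On level $4$, a single instruction moves from a term $x$ of a sequence in (iv) to the next term $x'$. Indeed, if $(T,f)$ is admissible for $x$, then $R_{x'}T^{-1}$, $(\ell_{x'}-f)T^{-1}$ and $TR_{x'}^{-1}$ are $\mathcal O(1)$. Round the first two to $M$ and $b$ on a grid whose mesh is a small multiple of $\zeta$. Then $(MT,f+bT)$ is admissible for $x'$. The map $(u,v)\mapsto(Mu,v+bu)$ is one of $\mathcal O(1)$ possibilities, and rounding errors do not accumulate.

For $a\in X_3$, cut its sequence into at most $w$ pieces of length $\mathcal O(L\log w)$. Each piece gives a program, which loads the first term and then steps through the others. For each child $x$ of $a$, select one occurrence of $x$, and define $(T_x,f_x)$ as the pair produced there. This fixes $V$ and the cells, and then the colours and $\Lambda$. After the selected occurrence, insert an instruction that adds $(v-\Lambda\pi_4(u))_+=\beta_x(z)$ to the output coordinate indexed by the colour of $x$. At most one $\beta_x(z)$ per colour is nonzero. So Lemma~\ref{lem:prog}, followed by a maximum over the colours, gives a network $\Psi_3$ such that $\Psi_3(a,z)$ is the maximum of $\beta_x(z)$ over the children $x$ of $a$. Hence the following holds for $l=3$, for all $a\in X_l$ and $z\in\Omega$:
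\begin{equation}\label{eq:inv}
\Psi_l(a,z)\le V(z),\quad\text{with equality if $a$ has a descendant $x\in X_4$ with $f_xz=V(z)$.}
\end{equation}

We now construct $\Psi_l$ from $\Psi_{l+1}$, for $l=2,1,0$. For $a\in X_l$ and a colour $c$, define
\[
a_c:=\sum_x\big(\mathrm{address}(x)-\Lambda\pi_x(z)\big)_+,\qquad b_c:=\sum_x\big(1-\Lambda\pi_x(z)\big)_+,
\]
where $x$ runs over the children of $a$ of colour $c$. Distribute the children of $a$ among $w$ programs, each of which loads $\mathcal O(L^{1/3})$ of them and outputs their terms. These programs have length $\mathcal O(L\log w)$, so Lemma~\ref{lem:prog} computes all the $a_c$ and $b_c$. Let $\Lambda'$ be a Lipschitz constant of the network $\Psi_{l+1}$ in its first argument, regarded as a real variable, and put
\[
\Psi_l(a,z):=\max_c\big(\Psi_{l+1}(a_c,z)-\Lambda'J(1-b_c)\big).
\]
For $\Lambda$ large, at most one child $x$ of colour $c$ has $\Lambda\pi_x(z)<J$. If $b_c>0$, then $a_c$ is at distance $1-b_c$ from the address of that child. If $b_c=0$, then $a_c\in[0,J]$ is within $J$ of every address. In both cases $a_c$ is within $J(1-b_c)$ of an address of level $l+1$, which proves the inequality in \eqref{eq:inv}.

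Suppose that a descendant $x\in X_4$ of $a$ has $f_xz=V(z)$, and let $a'$ be the child of $a$ above $x$. By (ii) and (iii), $z\in\cell_{a'}$. For the colour $c$ of $a'$ we thus have $(a_c,b_c)=(a',1)$, which proves the equality in \eqref{eq:inv}.

It follows that $V=\max_{a\in X_0}\Psi_0(a,\cdot)$ on $\Omega$. This uses $\mathcal O(1)$ networks from Lemma~\ref{lem:prog}, so the width is $\mathcal O(w^2)$ and there are $\mathcal O(L)$ hidden layers. Finally, compute $|z|_1$ in an additional first layer, carry it along, and replace every bias $b$ by $b|z|_1$. The new network is bias-free and agrees with $V$ on $\Omega$. By homogeneity it agrees with $V$ everywhere.
\end{proof}

\subsection{Optimality of the Bounds}

A good Lyapunov function need not be close to any prescribed norm, so lower bounds for function approximation do not apply directly. Instead, we use rank-one matrices to force comparisons between values of $V$.

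\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $\tau>1$. If $\rho_{W,L}(\Sigma)\le\tau\rho(\Sigma)$ for every finite $\Sigma\subset\R^{n\times n}$, then
\[
W^2L^2\min\{W,\log(WL)\}\ \ge\ c\,(1-\tau^{-2})^{-(n-1)/2}.
\]
\end{thm}
\begin{proof}
Take a maximal set $U$ of unit vectors such that $|u\cdot v|<1/\tau$ for distinct $u,v\in U$. It is finite, and the sets $\{z:|z\cdot u|\ge1/\tau\}$, $u\in U$, cover the unit sphere. For $z$ uniform on the sphere, $1-(z\cdot u)^2$ has density proportional to $h^{(n-3)/2}(1-h)^{-1/2}$ on $(0,1)$. Put $s=1-\tau^{-2}$. The substitution $h=sh'$ shows that each set of the cover has measure at most $s^{(n-1)/2}$. Hence $\#U\ge s^{-(n-1)/2}>1$, and $U$ contains $N\ge s^{-(n-1)/2}/3$ disjoint pairs.

Choose $\theta>\tau$ such that $\theta|u\cdot v|\le1$ for distinct $u,v\in U$. Order each pair arbitrarily as $(u_i,v_i)$, and let
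\[
\Sigma=\{I,A_1,\dots,A_N\},\qquad A_i=\theta\,v_iu_i^\top .
\]
Since $\theta|u_i\cdot v_j|\le1$ for all $i,j$, every product of these matrices has norm at most $\theta$. Thus $\rho(\Sigma)=1$. By hypothesis, some network of the given size represents a candidate $V$ with $\rho(\Sigma,V)<\theta$. Then
\[
\theta V(v_i)=V(A_iu_i)<\theta V(u_i)\qquad\text{for all }i .
\]
As the orders were arbitrary, the signs of the functions $(u,v)\mapsto V(u)-V(v)$ shatter $N$ points of $\R^{2n}$. These functions fit in one architecture of width $2W$ with $L$ hidden layers. A candidate vanishes only at the origin, so its first weight matrix is injective and $W\ge n$. The architecture therefore has at most $CW^2L$ parameters and $CWL$ neurons, with $C$ absolute. Theorem~\ref{thm:VC} concludes the proof.
\end{proof}

Since $1-(1+\eps)^{-2}\le2\eps$, Theorems~\ref{thm:main} and~\ref{thm:lower} combine as follows.

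\begin{cor}
Fix $n\ge2$ and $p\ge1$. Let $\eps_n(W,L)$ be the least $\eps$ such that $\rho_{W,L}(\Sigma)\le(1+\eps)\rho(\Sigma)$ for every finite $\Sigma\subset\R^{n\times n}$. If $W,L\ge C_n$ and $L\le W^p$, then
\[
\eps_n(W,L)=\Theta\big((W^2L^2\log W)^{-2/(n-1)}\big),
\]
with constants depending only on $n$ and $p$. The same holds with $\rho^{\rm norm}_{W,L}$ in place of $\rho_{W,L}$.
\end{cor}

In particular, at any fixed depth $L\ge C_n$, the least width for precision $1+\eps$ is of order $\eps^{-(n-1)/4}/\sqrt{\log(1/\eps)}$ as $\eps\to0$. The four-layer network of Theorem~\ref{thm:main}(b) is optimal up to the factor $\sqrt{\log(1/\eps)}$.

Theorem~\ref{thm:lower} is also informative in high dimension, because its right-hand side is at least $c\,e^{(n-1)/(2\tau^2)}$. A fixed precision requires exponentially many neurons in $n$. Networks of size polynomial in $n$ can only guarantee $\tau=\Omega(\sqrt{n/\log n})$, which is close to the factor $\sqrt n$ of ellipsoidal norms.

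\section{Conclusions}

In fixed dimension, the worst-case size of a ReLU Lyapunov function that approximates the JSR within $1+\eps$ has exponent $(n-1)/4$. Four hidden layers reach this exponent. In the range where our bounds match, requiring the network to represent a norm costs only a constant factor.

Some questions remain. We have not estimated $C_n$, so the upper bounds improve on \cite{DEJA} for each fixed $n$ as $\eps\to0$, and not uniformly in $n$. Logarithmic gaps remain for $4\le L<C_n$ and for depths superpolynomial in the width; the second gap is also open for smooth functions \cite{Nagler}. We do not know the optimal exponent for two or three hidden layers. The systems in the lower bound have many modes, and smaller networks may suffice when the number of modes is bounded. Finally, our networks have large weights, and the results concern their existence, not whether training finds them.

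\end{document}
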